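# Exact Threshold for Stable Equilibria in the Nonlinear May–Wigner Model with Gaussian-Shaped Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fyodorov–Khoruzhenko system of $N\gg1$ randomly coupled differential equations beyond the May–Wigner threshold, with scalar and vector potentials that have the same Gaussian-shaped covariance. We prove that a typical realisation undergoes a second transition, on an explicit curve. On one side, every equilibrium has a number of unstable directions proportional to $N$. On the other side there are exponentially many linearly stable equilibria. There we find the growth rate of the number of equilibria whose stability margin exceeds a given value, and the limiting margin of the most stable one. The curve differs from the one obtained from the mean number of stable equilibria, and agrees with a recent replica prediction.

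---

Does a large complex system that fails May's stability test have a stable state somewhere else? May's analysis [1] concerns one presumed equilibrium and cannot say. Fyodorov and Khoruzhenko [2] introduced a nonlinear model in which the question can be asked, and showed that beyond May's threshold the mean number of equilibria is exponentially large. They left open a suggestion of J.-P. Bouchaud: when the forces are far enough from gradient, a further transition should end the abundance of stable equilibria.

Ben Arous, Fyodorov and Khoruzhenko [3] found such a transition in the *mean* number of stable equilibria. For a spherical model with homogeneous interactions of order $p>9$, Kivimae [4] extended Subag's second moment method [5] and showed that the mean has the typical growth rate. This route is closed for the model of [2], where the mean is carried by rare realisations. Lacroix-A-Chez-Toine, Le Doussal and Ros [6] recently computed the typical counts by the non-rigorous replica method and predicted a different transition curve. Their calculation does not distinguish stable equilibria from those with $o(N)$ unstable directions. It also does not decide whether stable equilibria exist between the two curves.

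We settle these questions for Gaussian-shaped covariances, the case drawn in the phase diagram of [6]. Stability is decided by a single eigenvalue, so the main task is to construct typical equilibria while controlling the whole spectrum of their Jacobians.

## Model

Consider in $\mathbb R^N$ the system
$$\dot x=F(x)=-mx+f(x),\qquad f=\sqrt\tau\,\nabla U+\sqrt{1-\tau}\,w,\qquad w_i=\frac1{\sqrt N}\sum_j\partial_jA_{ij}.\tag{1}$$
Here $A_{ij}=-A_{ji}$, and $U$ and $A_{ij}$, $i<j$, are independent centred Gaussian fields with covariance $Ne^{-|x-y|^2/2N}$. Up to the units of length and time, this is the model of [2] with $\Gamma_V(r)=\Gamma_A(r)=e^{-r}$. May's threshold is $m=1$, and we assume throughout that $0<m<1$ and $0<\tau\le1$.

Write the Jacobian as
$$DF(x)=X(x)-(m+s(x))I,\qquad s=\sqrt\tau\,U/N .$$
At a given point, $f$, $s$ and $X$ are independent. Up to small corrections, $X$ belongs to the real elliptic ensemble, with $\mathbb EX_{ij}X_{kl}=N^{-1}(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})$. Its limiting spectrum has right edge $1+\tau$ and logarithmic potential
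$$\Phi(z)=\frac{z^2}{2(1+\tau)}-\frac12\quad(|z|\le1+\tau),\qquad \Phi\Big(\omega+\frac\tau\omega\Big)=\ln\omega+\frac{\tau}{2\omega^2}\quad(\omega\ge1).$$

The *margin* of an equilibrium is minus the largest real part of an eigenvalue of $DF$. Let $\mathcal N(\gamma)$ be the number of equilibria with margin greater than $\gamma$, so that $\mathcal N(0)$ counts the linearly stable ones. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

## Results

Define $R>0$ and $q$ by $m^2R=1-e^{-R}$ and $q=e^{-R}$. Jensen's inequality gives $q\le m^4$. Put
$$\Sigma(z)=\Phi(z)-\ln m-\frac{(z-m)^2}{2\tau}-\frac{q}{1-q}\,\frac{(z-m-\tau/m)^2}{2\tau}.\tag{2}$$
Then $\Sigma'=\Phi'-h$, where
$$h(z)=\frac1m+\eta(z),\qquad \eta(z)=\frac{z-m-\tau/m}{\tau(1-q)} .$$
We have $\Phi'\le1$, and $h(1+\tau)>1$ because $\tau q<m$. Hence $\Sigma$ decreases strictly to $-\infty$ on $[1+\tau,\infty)$.

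**Theorem 1.** *Consider system (1) with $0<m<1$ and $0<\tau\le1$, and let $\gamma\ge0$. If $\Sigma(1+\tau+\gamma)>0$, then*
$$\frac1N\ln\mathcal N(\gamma)\to\Sigma(1+\tau+\gamma)\quad\text{in probability}.$$
*If $\Sigma(1+\tau+\gamma)<0$, then $\mathcal N(\gamma)=0$ w.h.p.*

At $\gamma=0$ the rate is the one predicted in [6]:
$$\Sigma(1+\tau)=\frac{(1-m)^2}{2\tau}\Big[\frac\tau{\tau_0}-1-b_m(\tau-m)^2\Big],$$
$$\tau_0=\frac{(1-m)^2}{2(m-1-\ln m)}>m,\qquad b_m=\frac{q}{m^2(1-q)} .$$
Here $\tau_0(m)$ is the threshold for the mean found in [3]. The bracket is concave in $\tau$ and negative for $\tau\le\tau_0$. It is positive at $\tau=1$, since $1/\tau_0-1\ge\frac23(1-m)$ and $b_m(1-m)^2\le\frac14(1-m)$. So it changes sign once in $(0,1]$, at
$$\tau_c(m)=m+\frac{2(\tau_0-m)}{1+\sqrt{1-4b_m\tau_0(\tau_0-m)}}\in(\tau_0,1).\tag{3}$$

**Theorem 2.** *Under the same assumptions on the system:*

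1. *If $\tau<\tau_c(m)$, there is $c>0$ such that w.h.p. every equilibrium has at least $cN$ unstable directions.*
2. *If $\tau>\tau_c(m)$, then w.h.p. there are exponentially many stable equilibria. The largest margin converges in probability to the positive root $\gamma$ of $\Sigma(1+\tau+\gamma)=0$.*

As $m\to1$, we have $1-\tau_c\sim(\sqrt{8/3}-1)(1-m)$, whereas $1-\tau_0\sim\frac23(1-m)$.

For the lower bound we first locate a random centre, and then count equilibria near a sphere of radius $\sqrt{NR}$ around it. Conditioning before taking moments follows Bolthausen [7]. The passage to a planted law is in the spirit of Huang [8], and the search for the centre along successive orthogonal directions is in the spirit of Huang and Sellke [9]. The conditioning deforms the Jacobian by a matrix of finite rank, which could create an unstable eigenvalue. The equation for such eigenvalues factorises, and we show that there are none.

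The upper bound uses Guerra's interpolation [10]. The covariance is not convex, and the sign of the remainder comes from positive correlation of overlaps, an idea found in the work of Panchenko and Mourrat [11, 12]. The mean overlaps are controlled by translation invariance, known in physics as statistical tilt symmetry [13].

## Discussion

For $\tau_0<\tau<\tau_c$, stable equilibria are exponentially numerous on average, yet a typical system has none. For every $\tau<\tau_c$, the centre-stable manifold theorem and Theorem 2 imply that w.h.p. Lebesgue-almost every trajectory fails to converge to an equilibrium. Above $\tau_c$, the best return rate stays positive as $N\to\infty$. Its equation, $\Sigma(1+\tau+\gamma)=0$, is a nonlinear counterpart of May's criterion.

We do not treat the boundary case $\Sigma=0$ or other covariance functions. According to [6], the curve depends on the covariance. Nor do we determine whether a typical trajectory finds a stable equilibrium when one exists.

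## Materials and Methods

Constants $C,c>0$ do not depend on $N$.

### Gaussian preliminaries

Let the *companion model* be (1) with $w$ replaced by $N$ independent fields of covariance $e^{-|x-y|^2/2N}$. In both models, a unit component of a $j$th unit directional derivative of $f$ has variance $O(N^{-j})$. For $s$ the variance is $O(N^{-1-j})$. Chaining and Gaussian concentration give, w.h.p. on any ball of radius $O(\sqrt N)$,
$$\|D^jf\|\le CN^{(1-j)/2},\qquad\|D^js\|\le CN^{-j/2},\qquad j\le3.\tag{4}$$
A Cameron–Martin vector of norm $\delta\sqrt N$ satisfies (4) everywhere, with an extra factor $\delta$. So (4) survives shifts of norm $O(\sqrt N)$. It also survives conditioning linear functionals to vanish, which reduces variances.

The spectral matrices of $w$ in the two models are $|k|^2I-kk^T$ and $I$, with $k\sim N(0,I/N)$. Drive both by the same white noise. The difference then has spectral matrix $(|k|-1)^2(I-\hat k\hat k^T)+\hat k\hat k^T$, where $\hat k=k/|k|$, and its variances gain a factor $1/N$. Thus *the difference of the two fields satisfies (4) with an extra factor $N^{-1/2}$.* We use the companion model unless we say otherwise.

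For $Y(x,k,h)=k\cdot f(x)+hNs(x)$, differentiation gives
$$\mathbb E\,Y(x_1,k_1,h_1)Y(x_2,k_2,h_2)=Ne^{-\rho_{12}}\Big(\frac{k_1\cdot k_2}N+\tau h_{12}h_{21}\Big),\tag{5}$$
where $\rho_{ab}=|x_a-x_b|^2/2N$ and $h_{ab}=h_a+k_a\cdot(x_b-x_a)/N$.

The fields $(\hat U,\hat w)=e^{|x|^2/2N}(U,w)$ have independent Taylor coefficients. With $\hat f=\sqrt\tau\nabla\hat U+\sqrt{1-\tau}\,\hat w$ we have $f=e^{-|x|^2/2N}\hat f-sx$. For constants $r,\eta_0$ and $\sigma=(x,k)\in\mathbb R^{N\times2}$, the process
$$\hat Y(\sigma)=e^{-r/2}\big(k\cdot\hat f(x)+\eta_0\sqrt\tau\,\hat U(x)\big)$$
has covariance $N\xi(\sigma^T\sigma'/N)$, where
$$\xi(M)=e^{M_{11}-r}\big(M_{22}+\tau(\eta_0+M_{12})(\eta_0+M_{21})\big).\tag{6}$$
Splitting $\hat Y$ into homogeneous parts gives $\xi(M)=\sum_a\langle c_a,M^{\otimes p_a}c_a\rangle$ for some tensors $c_a$. This has two consequences.

- **(P1)** $\partial_{ij}\xi(\sigma^T\sigma'/N)=\langle\varphi_i(\sigma),\varphi_j(\sigma')\rangle$ for some Hilbert space valued maps $\varphi_i$, in any ambient dimension.
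- **(P2)** For positive semidefinite $M$ and $E$, the matrices $\xi'(M)$ and $\xi''(M)[E]$ are positive semidefinite and increase with $M$.

We use two facts about the elliptic ensemble. For $\tau=1$ both are classical.

- **(E1)** The empirical spectral measure lies outside a given neighbourhood of its limit with probability at most $e^{-cN^2}$ ([14]; see [15, Section 4] and [3]).
- **(E2)** On a half-plane $\operatorname{Re}\lambda\ge z>1+\tau$, w.h.p. the resolvent is uniformly bounded. Its normalised trace tends to $1/\omega$, where $\lambda=\omega+\tau/\omega$ and $|\omega|>1$ [16].

In the companion model $X$ is exactly elliptic. In (1), add to $X$ an independent Gaussian multiple of $I$ with variance $(1-\tau)/N^2$. The result is the elliptic ensemble with the variance of its antisymmetric part multiplied by $1+2/N$. This law has an $L^2$-bounded density with respect to the elliptic one, so (E1) holds in (1) too.

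### The upper bound

Let $\phi_\varepsilon$ be the density of $N(0,\varepsilon I)$. Let $\rho_\varepsilon>0$ solve $m^2\rho=\varepsilon+1-e^{-\rho}$, so that $\rho_\varepsilon\to R$ as $\varepsilon\to0$.

**Proposition 3.** *For all $\varepsilon,\delta>0$ and $h\in\mathbb R$, w.h.p.*
$$\frac1N\ln\int\phi_\varepsilon(F(x))e^{hNs(x)}dx\le-\ln m+\frac\tau2\Big(h^2-e^{-\rho_\varepsilon}\big(h-\tfrac1m\big)^2\Big)+\delta .$$

We first apply this to model (1). By stationarity, the collection of marks $(s,X)$ at the solutions of $F(x)=y$ has the same law for every $y$. We may therefore count solutions for an independent $y\sim\phi_\varepsilon$.

Call a solution *regular* if $|x|/\sqrt N$, $|s|$ and $\|X\|$ are at most a large constant, and the spectral measure of $X$ is in a small neighbourhood of its limit. In the Kac–Rice formula $f$ and $DF$ are independent, and $\mathbb E\det(DF)^2\le e^{CN}$. So Cauchy–Schwarz, Gaussian tails and (E1) show that w.h.p. all solutions are regular. If the neighbourhood is small enough, regular solutions satisfy $|\det DF|\le e^{N(\Phi(m+s)+\delta)}$.

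Fix $z$ with $h=h(z)\ge1$. Since $\Phi'\le1$, the area formula bounds the $y$-average of the number of regular solutions with $m+s\ge z$ by
$$e^{N(\Phi(z)-h(z-m)+\delta)}\int_{|x|\le C\sqrt N}\phi_\varepsilon(F)e^{hNs}dx .$$
Passing to the companion model changes the integral by a factor $e^{O(\sqrt N)}$. Also
$$\Sigma(z)=\Phi(z)-h(z-m)-\ln m+\tfrac\tau2(h^2-q\eta^2).$$
Proposition 3 with small $\varepsilon$, and Markov's inequality in $y$, now give for every $\delta>0$
$$\#\{x:F(x)=0,\ m+s(x)\ge z\}\le e^{N(\Sigma(z)+\delta)}\quad\text{w.h.p.}\tag{7}$$

A regular equilibrium with margin above $\gamma$ has $m+s\ge1+\tau+\gamma-\delta$. This proves the upper bound and the last statement of Theorem 1. If $\tau<\tau_c$, apply (7) with $z$ slightly below $1+\tau$, so that $\Sigma(z)<0$ and $h(z)>1$. Then w.h.p. every equilibrium is regular and has $m+s<z$. This proves part 1 of Theorem 2.

### Proof of Proposition 3

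Constants may now depend on $\varepsilon$ and $h$. For $0\le t\le1$ put
$$\varepsilon_t=\varepsilon+(1-t)(1-e^{-\rho_\varepsilon}),\qquad y=mx-\sqrt t f(x),\qquad k=y/\varepsilon_t,\qquad(\sigma^1,\sigma^2)=(x,y).$$
With a new small parameter $\delta$, define
$$Z_t=\int\phi_{\varepsilon_t}(y)\,e^{\sqrt t\,hNs(x)+\delta\mathcal P(\sigma)}dx,$$
$$\mathcal P=\vartheta\Big(\frac{|\sigma|^2}N\Big)\Big[\sum u_{ij}\,g_i\cdot\sigma^j+\frac1{\sqrt N}\sum u_{ii',jj'}\,\sigma^j\cdot G_{ii'}\sigma^{j'}+\sum u'_{ij}\,\sigma^i\cdot\sigma^j\Big].$$
All indices run over $\{1,2\}$. The vectors $g_i$ and matrices $G_{ii'}$ have independent standard Gaussian entries. The three parameter matrices, jointly called $u$, range over small cubes around the identity. The smooth, compactly supported cutoff $\vartheta$ equals one on $[0,L_0]$. For $j\le2$ we have $\|D^j\mathcal P\|\le\Lambda N^{1-j/2}$, where $\mathbb P(\Lambda>C+a)\le e^{-cNa^2}$.

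Let $\langle\cdot\rangle$ average over independent samples $x_1,x_2,\dots$ from the normalised integrand. Write
$$Q_{ab}=\frac{x_a\cdot x_b}N,\qquad P_{ab}=\frac{k_a\cdot x_b}N,\qquad K_{ab}=\frac{k_a\cdot k_b}N,$$
and let $M_{ab}=(x_a,k_a)^T(x_b,k_b)/N$. A bar denotes $\mathbb E\langle\cdot\rangle$ of a quantity with indices $12$. The signs $\approx$ and $\lesssim$ allow errors that vanish in $L^1(dt\,du)$ as $N\to\infty$ and then $\delta\to0$.

*Moments.* Jensen's inequality with the trial density $\phi_1$ gives
$$\ln Z_t\ge-CN-C\int(|f|^2+Ns^2)\phi_1\,dx-\delta\Lambda N.$$
On the other hand, the unperturbed integrand, averaged over the field, has mass $e^{O(N)}$ and makes $\sigma$ Gaussian with bounded covariance. Hence, for large $L_0$ and then small $\delta$, we have $\mathbb E\langle1_{|\sigma|^2>L_0N}\rangle\to0$, and $\mathbb E\langle e^{a|\sigma|^2/N}\rangle$ stays bounded for each $a$. The Gaussian Poincaré inequality gives $\operatorname{Var}\ln Z_t=O(N)$, also when $\delta=0$.

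*Ghirlanda–Guerra identities.* Since $\ln Z_t$ is convex in $u$, the observable conjugate to each parameter is within $o(N)$ of its mean, on average over $u$ [17, Section 3.2]. In particular $M_{11}$ concentrates. Integrate the other observables by parts in $g_i$ and $G_{ii'}$, and invert the parameter matrices. If $p$ is an entry of $M$ or a product of two entries, we obtain
$$n\,\mathbb E\langle Wp_{1,n+1}\rangle\approx\mathbb E\langle W\rangle\,\bar p+\sum_{b=2}^n\mathbb E\langle Wp_{1b}\rangle.\tag{8}$$
Here $W$ is any function of the overlaps of $n$ samples with at most exponential growth.

These identities make $M_{12}$ symmetric. Let $a_{12}=P_{12}-P_{21}$. By (8), $\mathbb E\langle a_{12}a_{13}\rangle\approx\frac12\overline{a^2}$, so $\mathbb E\langle(a_{12}+a_{23}+a_{31})^2\rangle\approx0$. For three numbers with sum zero, the sum of the fourth powers is twice the sum of the products of pairs of squares. Using (8) again,
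$$\overline{a^4}\approx2\,\mathbb E\langle a_{12}^2a_{13}^2\rangle\approx\overline{a^4}+\big(\overline{a^2}\big)^2.$$
Hence $\overline{a^2}\approx0$.

*Translation invariance.* Replace $(x,y)$ by $(x+v,y+mv)$ in $\phi_{\varepsilon_t}$ and $\mathcal P$. This amounts to translating the field, so $\mathbb E\ln Z_t$ and $\mathbb E\langle x+v\rangle$ do not depend on $v$. The Laplacian of the first and the divergence of the second give
$$\mathbb E\langle K_{11}\rangle-1/\varepsilon_t\approx\bar K\ge0,\qquad\mathbb E\langle P_{11}\rangle-\bar P\approx1/m.\tag{9}$$

*The mean distance.* Multiply $mx_1=\varepsilon_tk_1+\sqrt tf(x_1)$ by $(x_1-x_2)/N$ and integrate by parts in $f$, using (5). After relabelling samples,
$$m\bar\rho\approx\varepsilon_t/m+t\,\mathbb E\langle c_1+c_2-2c_3\rangle,$$
where
$$c_1=P_{11}-P_{12},\qquad c_2=e^{-\rho_{12}}(P_{21}-P_{22}-2\tau\rho_{12}h_{21}),$$
$$c_3=e^{-\rho_{12}}\big(P_{21}-P_{23}+\tau h_{21}(Q_{12}-Q_{11}+Q_{13}-Q_{23})\big).$$
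By (8) and the concentration of $M_{11}$, we may replace $P_{23}$ by $(\bar P+P_{21})/2$, $Q_{13}-Q_{23}$ by $0$, and $Q_{12}-Q_{11}$ by $-\rho_{12}$. This leaves
$$m^2\bar\rho\approx\varepsilon_t+t\,\mathbb E\langle1-e^{-\rho_{12}}\rangle\le\varepsilon_t+t(1-e^{-\bar\rho}).$$
The function $m^2\rho-\varepsilon_t-t(1-e^{-\rho})$ is convex, is at most $-\varepsilon$ at $0$, and vanishes at $\rho_\varepsilon$. Hence
$$\bar\rho\lesssim\rho_\varepsilon.\tag{10}$$

*A substitute for convexity.* In (6) take $r=\mathbb E\langle Q_{11}\rangle$ and $\eta_0=h-\mathbb E\langle P_{11}\rangle$. Put $S_{ab}=M_{ab}-\bar M$ and $\Omega=\xi'(\bar M+\theta S_{12})$ for $0\le\theta\le1$. Since $\bar M$ is positive semidefinite, the argument of $\xi'$ is again an overlap matrix, of vectors with two extra coordinates. By (P1), with $(v^1,v^2)=(x,k)$,
$$\langle\Omega\cdot(S_{12}-S_{13}-S_{32}+S_{34})\rangle=\frac1N\Big\|\Big\langle\sum_i\varphi_i\otimes(v^i-\langle v^i\rangle)\Big\rangle\Big\|^2\ge0.$$
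After averaging, (8) and symmetry let us replace $S_{13}$ and $S_{32}$ by $S_{12}/2$, and $S_{34}$ by $S_{12}/3$. So $\mathbb E\langle\Omega\cdot S_{12}\rangle\gtrsim0$. Integrating in $\theta$ gives
$$\mathbb E\langle e^{-\rho_{12}}(K_{12}+\tau h_{12}h_{21})\rangle\approx\mathbb E\langle\xi(M_{12})\rangle\gtrsim\xi(\bar M)\approx e^{-\bar\rho}\big(\bar K+\tau(h-\tfrac1m)^2\big).\tag{11}$$

*The derivative.* Gaussian integration by parts yields
$$\frac2N\frac d{dt}\mathbb E\ln Z_t\approx\tau h^2+e^{-\rho_\varepsilon}\big(\mathbb E\langle K_{11}\rangle-\varepsilon_t^{-1}\big)-\mathbb E\langle e^{-\rho_{12}}(K_{12}+\tau h_{12}h_{21})\rangle .$$
By (9)–(11), this is $\lesssim\tau h^2-\tau e^{-\rho_\varepsilon}(h-1/m)^2$. Without the perturbation, $Z_0=m^{-N}$. Integration in $t$ and the variance bound finish the proof. ∎

### The centre and the planted law

For the lower bound, fix $z>1+\tau+\gamma$ with $\Sigma(z)>0$, and write $\eta=\eta(z)$. Then $\tau>\tau_c>m$. With $T=\tau/m^2>1$ we have $\Sigma(m+\tau/m)=\ln T-\frac12(T-1/T)<0$. Hence $z<m+\tau/m$, that is, $\eta<0$. Put
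$$K_0=\frac{\tau q\eta^2}{m^2-q},\quad\kappa=(m^2-q)R,\quad s_0=q\tau\Big(\eta R+\frac1m\Big),\quad f_0=q\Big(RK_0+\frac{\tau\eta}m\Big),$$
and $\beta_0=Rf_0+(\eta R+2/m)s_0$. The centre is an approximate critical point of
$$\mathcal T(x,k)=\sqrt q\,Y(x,k,\eta)-mk\cdot x+\tfrac\kappa2|k|^2 .$$

**Lemma 4.** *There is a probability measure $\nu$, compactly supported in $\mathbb R\setminus\{0\}$, with $2\int\ln|\lambda|\,d\nu=2\ln m+\beta_0/2$ and the following property. For every $\varepsilon>0$, w.h.p. some $(x,k)$ with $|x|\le C\sqrt N$ makes each of*
$$\frac{|\nabla\mathcal T|}{\sqrt N},\qquad\Big|\frac{|k|^2}N-K_0\Big|,\qquad|\sqrt q\,s(x)-s_0|,\qquad\Big|\frac{\sqrt q\,k\cdot f(x)}N-f_0\Big|\tag{12}$$
*at most $\varepsilon$, and the spectral measure of $\nabla^2\mathcal T(x,k)$ is within bounded-Lipschitz distance $\varepsilon$ of $\nu$.*

The proof is in the Supporting Information.

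Fix a unit vector $e$. Let $\bar k=\sqrt{NK_0}\,e$ and $\mathbf p=\sqrt q\,\nabla_xY(0,\bar k,\eta)$, and put
$$\Lambda_0=\frac{\bar k\cdot\mathbf p}{mK_0}+\sqrt q\,Y\Big(0,R\bar k,\eta R+\frac2m\Big).$$
The part $\mathbf p_\perp$ of $\mathbf p$ orthogonal to $e$ has independent components of variance $m^2K_0$, and it is independent of $\Lambda_0$. The *planted law* $\bar{\mathbb P}$ is obtained by conditioning on $\mathbf p_\perp=0$ and tilting by $e^{\Lambda_0}$. By (5), the means of $\mathbf p$, $\sqrt q\,s(0)$ and $\sqrt q\,\bar k\cdot f(0)$ become $m\bar k$, $s_0$ and $Nf_0$. In particular $\operatorname{Var}\Lambda_0=N(1+\beta_0)$. Put
$$\bar F(u)=f(u)-\sqrt q\,f(0)-\kappa\bar k-mu .$$

The field *seen from* $(x,k)$ is obtained by translating $x$ to $0$ and rotating $k$ to the direction $e$. In this frame $F$ becomes $\bar F$, up to a constant vector of norm at most $|\nabla_k\mathcal T|+\kappa\big||k|-|\bar k|\big|$.

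**Lemma 5.** *Let the event $\mathcal E$ be invariant under rotations fixing $e$, with $\bar{\mathbb P}(\mathcal E)\ge1-e^{-c_0N}$ for some $c_0>0$. For all small $\varepsilon$, w.h.p. there is $(x,k)$ with $|x|\le C\sqrt N$ such that the quantities (12) are at most $C\varepsilon$, and the field seen from $(x,k)$ is within Cameron–Martin distance $C\varepsilon\sqrt N$ of $\mathcal E$.*

*Proof.* Let $\mathcal A$ be the set of $(x,k)$ satisfying the following: $|\nabla\mathcal T|\le(\varepsilon+C\varepsilon^2)\sqrt{2N}$, the second quantity in (12) is at most $C\varepsilon^2$, the last two are at most $C\varepsilon$, and $\|Df(x)\|\le C$. Let $V$ be the volume of a ball of radius $\varepsilon\sqrt{2N}$ in $\mathbb R^{2N}$.

Take the point of Lemma 4 with tolerance $\varepsilon^2$. Fix $\lambda_0>0$ below the distance from $0$ to the support of $\nu$. Let $H$ be the Hessian at this point, with eigenvalues of modulus below $\lambda_0$ replaced by $\lambda_0$. Consider the ellipsoid of displacements $v$ with $|Hv|\le\varepsilon\sqrt{2N}$. On at least half of it, the displacement of $k$ has scalar product at most $\varepsilon^2N$ in modulus with $k$. By (4) and Taylor's formula, these points lie in $\mathcal A$. So w.h.p. the part of $\mathcal A$ with $|x|\le C\sqrt N$ has volume at least
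$$Vm^{-2N}e^{-N(\beta_0/2+C\varepsilon)}.\tag{13}$$

Call a point of $\mathcal A$ *bad* if the field seen from it, with $\mathbf p_\perp$ projected out, is not in $\mathcal E$. We bound the expected volume of bad points using stationarity. On $\mathcal A$, the vector $(\nabla_k\mathcal T,\mathbf p_\perp)$ lies in a ball of radius $(\varepsilon+C\varepsilon^2)\sqrt{2N}$, and $\Lambda_0\ge N(1+\beta_0-C\varepsilon)$. Up to a factor $e^{C\varepsilon N}$, the contributions are:

- $(2\pi eK_0)^{N/2}$ from the integral over $k$;
- $Vm^{-N}(2\pi m^2K_0)^{-N/2}$ from the integrals over $x$ and $\mathbf p_\perp$;
- $e^{-N(1+\beta_0)/2}\,\bar{\mathbb P}(\mathcal E^c)$ from the rest of the field, after tilting by $e^{\Lambda_0}$.

Their product is at most $e^{-(c_0-C\varepsilon)N}$ times (13). By Markov's inequality, w.h.p. some point counted in (13) is not bad. Projecting out $\mathbf p_\perp$ there moves the field by at most $C\varepsilon\sqrt N$. ∎

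### The Jacobian has no outliers

Let $\mathbb S=\{u\perp e:|u|^2=NR\}$. For $u\in\mathbb S$, let $\psi(u)$ be the projection of $\sqrt q(\hat f(u)-\hat f(0))$ onto $e^\perp$. Let $\Theta(u)$ be $\sqrt q(\bar k\cdot\hat f+\eta\sqrt\tau\hat U)(u)$ minus its Taylor polynomial of degree one at $0$. The projection of $\bar F(u)$ onto $e^\perp$ is $\psi(u)-(m+s(u))u$.

The processes $\psi$ and $\Theta$ use none of the Taylor coefficients that enter $\mathbf p$ or $\Lambda_0$. So their law is unchanged under $\bar{\mathbb P}$. For $u\cdot u'=NRt$ put
$$\alpha=\frac{e^{Rt}-1}{e^R-1},\qquad\beta=\frac{e^{Rt}-1-Rt}{e^R-1-R},\qquad a=qe^{Rt}=q+(1-q)\alpha .$$
The covariances are
$$\begin{aligned}\mathbb E\,\psi(u)\psi(u')^T&=(1-q)\alpha I_{e^\perp}+\tau a\,u'u^T/N,\\ \mathbb E\,\psi(u)\Theta(u')&=\tau\eta(1-q)\alpha\,u',\\ \mathbb E\,\Theta(u)\Theta(u')&=N\tau\eta^2(1-q)\beta .\end{aligned}\tag{14}$$

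Let $\Lambda_u=u\cdot\psi(u)/(mR)+\Theta(u)$. Define $\bar{\mathbb P}_u$ from $\bar{\mathbb P}$ by tilting by $e^{\Lambda_u}$ and conditioning the part of $\psi(u)$ orthogonal to $u$ to vanish. Under this law $\psi(u)$ has mean $zu$, and $\Theta(u)$ has mean $N\theta_0$, where $\theta_0=\tau\eta(1-q)(\eta+1/m)$. The mean of $s(u)$ is
$$s_0+\tau(1-q)/m+\tau\eta(1-q-qR)=z-m.$$
The mean of $\bar k\cdot\bar F(u)/N$ is $\theta_0-\eta(z-m-s_0)-\kappa K_0=0$. Hence $|\bar F(u)|=o(\sqrt N)$ w.h.p. Moreover
$$\frac{\operatorname{Var}\Lambda_u}N=\frac zm+\theta_0,\qquad\frac12-\ln m-\frac{\operatorname{Var}\Lambda_u}{2N}=\Sigma(z)-\Phi(z).\tag{15}$$

**Lemma 6.** *Under $\bar{\mathbb P}_u$, w.h.p. $\|(\lambda-DF(u))^{-1}\|\le C$ for all $\operatorname{Re}\lambda\ge-\gamma$. Also $N^{-1}\ln|\det DF(u)|\to\Phi(z)$ in probability.*

*Proof.* Differentiating (5) gives, with $d=x-u$,
$$\mathbb E\,X(u)Y(x,k,h)=\frac{e^{-|d|^2/2N}}N\Big(kd^T+\tau dk^T+\tau\Big(h-\frac{k\cdot d}N\Big)dd^T\Big).\tag{16}$$
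With $k=\bar k+u/(mR)$ we can write
$$\Lambda_u=Y(u,k,\eta+1/m)-\sqrt q\,Y(0,k,\eta)-u\cdot\mathbf p.$$
Split $X(u)$ into blocks along $E=\operatorname{span}(e,u)$ and $E^\perp$, using the basis $(e,u/|u|)$ of $E$. Put $\zeta=\eta\sqrt{R/K_0}$.

The block $X_{\perp\perp}$ remains elliptic and independent of the others. The mean of $X(u)$ is its covariance with $\Lambda_0+\Lambda_u$. So (16) gives
$$X_{EE}\to J=\frac qm\begin{pmatrix}1+\tau&-\tau\zeta\\-\tau\zeta&1+\tau+\tau\eta Rm\end{pmatrix}.$$

For an orthonormal basis $(e_i)$ of $E^\perp$, the conditioned variables $\psi_i(u)$ and $\mathbf p_i$ are independent, with variances $1-q$ and $m^2K_0$. By (16), their covariances with $X(u)$ are
$$\frac qN(e_iu^T+\tau ue_i^T),\qquad\frac qN\big((\bar k-\tau\eta u)e_i^T+\tau e_i(\bar k-\eta u)^T\big).$$
After conditioning, the pairs $(X_{Ei},X_{iE})$ are therefore independent, identically distributed and centred. They satisfy $N\,\mathbb EX_{Ei}X_{iE}=\tau I-\Gamma$, where
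$$\Gamma=\frac{\tau q^2}{m^2}\begin{pmatrix}1&-\zeta\\-\tau\zeta&1+\tau\zeta^2\end{pmatrix}.$$

By (E2) and concentration of Gaussian bilinear forms, the Schur complement of $\lambda-X_{\perp\perp}$ in $\lambda-X(u)$ converges to $\omega-J+\Gamma/\omega$. The convergence is uniform on $\operatorname{Re}\lambda\ge z-\gamma$, by equicontinuity and the bound on $\|X\|$. With $y=m\omega/q$ and $\pi(y)=(y-1)(y-\tau)$,
$$\det(\omega^2-\omega J+\Gamma)=(q/m)^4\,\pi(y)\big(\pi(y)-\tau\eta Rm\,y\big).$$
The roots of the last factor have product $\tau$ and sum $1+\tau-\tau|\eta|Rm$. Since $z>m$, we have $\tau|\eta|Rm\le m^{-2}$. So all four roots have modulus at most $m^{-2}$. But $|\omega|\ge1$ gives $|y|\ge m/q\ge m^{-3}$. Hence the Schur complement has a uniformly bounded inverse.

Since $m+s(u)\to z$, the resolvent bound follows. The determinant limit follows by integrating the trace in (E2) along $[z,\infty)$. ∎

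### The second moment

Fix a small $\delta>0$, and let $\varepsilon\ll\delta$. Call $u\in\mathbb S$ *good* if (4) holds on the ball of radius $(\sqrt R+1)\sqrt N$ and
$$|\bar F(u)|\le\varepsilon\sqrt N,\qquad|m+s(u)-z|\le\varepsilon,\qquad|\Theta(u)/N-\theta_0|\le\varepsilon,$$
$$\sup_{\operatorname{Re}\lambda\ge-\gamma}\|(\lambda-DF(u))^{-1}\|\le C,\qquad|\det DF(u)|\ge e^{N(\Phi(z)-\delta)}.\tag{17}$$
Let $Z$ be the area of the good set. Put $v_\varepsilon=(2\pi e\varepsilon^2)^{N/2}$ and $Z_*=v_\varepsilon e^{N(\Sigma(z)-\Phi(z))}$.

*One point.* Start from $\bar{\mathbb P}_u$ and restore a transverse part of $\psi(u)$ of norm at most $(\varepsilon-\varepsilon^2)\sqrt N$. This changes $DF(u)$ by $O(\varepsilon)$. It leaves $s(u)$, $\Theta(u)$ and the components of $\bar F(u)$ in $E$ unchanged. So $u$ is good w.h.p., by Lemma 6. The sphere has area $(2\pi eR)^{N/2}e^{o(N)}$, and the transverse density is $(2\pi(1-q))^{-N/2}e^{O(\varepsilon)N}$. Undoing the tilt and using (15),
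$$\bar{\mathbb E}Z\ge Z_*e^{-C\varepsilon N}.$$

*Close pairs.* Within distance $2\delta\sqrt N$ of a good point, $\bar F$ is injective and has Jacobian determinant of modulus at least $e^{N(\Phi(z)-C\delta)}$. Thicken the good set by unit length in its two normal directions. Its image lies in a ball of radius $\varepsilon\sqrt N+C$. Hence the good points within $\delta\sqrt N$ of a given good point have area at most
$$v_\varepsilon e^{-N(\Phi(z)-C\delta)}=Z_*e^{-N(\Sigma(z)-C\delta)}.\tag{18}$$

*Distant pairs.* Let $u_1\cdot u_2=NRt$ with $0\le t\le1-\delta^2/2R$. Put
$$p=1-\sqrt{\frac{1-t}{1-\alpha}},\qquad b=\frac{1-\alpha}{1+\alpha},\qquad P_+=\frac{1+bp}m,\qquad P_-=\frac{1-p}m,$$
$$\Lambda_{12}=\sum_\pm\frac{P_\pm(u_1\pm u_2)\cdot(\psi(u_1)\pm\psi(u_2))}{2R(1\pm t)}+\frac{\Theta(u_1)+\Theta(u_2)}{1+\alpha}.$$
If both points are good, then $\Lambda_{12}/N\ge z(P_++P_-)+2\theta_0/(1+\alpha)-C_\delta\varepsilon$. Also, the parts of $\psi(u_1)$ and $\psi(u_2)$ orthogonal to both points have norm at most $\varepsilon\sqrt N$, and they are independent of $\Lambda_{12}$.

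Apply Chernoff's inequality to $\Lambda_{12}$, and bound the density of the orthogonal parts by its maximum. Pairs with overlap $t$ then contribute at most $Z_*^2e^{N(\Xi(t)+C_\delta\varepsilon)}dt$ to $\bar{\mathbb E}Z^2$, where
$$\Xi(t)=\frac12\ln\frac{1-t^2}{1-\alpha^2}+\frac{\operatorname{Var}\Lambda_{12}}{2N}-z(P_++P_-)-\frac{2\theta_0}{1+\alpha}+\frac zm+\theta_0.\tag{19}$$

**Lemma 7.** *$\Xi(t)\le0$ for $0\le t<1$.*

This is proved in the Supporting Information. For $-\varepsilon\le t<0$ the same construction gives $\Xi(t)\le C\varepsilon$, because $\Xi(0)=0$. Smaller $t$ can be ignored. Indeed, the mean overlap under any probability measure on $\mathbb S$ is non-negative, so at least a fraction $\varepsilon/2$ of the pairs have $t\ge-\varepsilon$.

Since $\Sigma(z)>0$, close pairs are negligible by (18). Therefore $\bar{\mathbb E}Z^2\le e^{C_\delta\varepsilon N}(\bar{\mathbb E}Z)^2$. By the Paley–Zygmund inequality and (18), with $\bar{\mathbb P}$-probability at least $e^{-C_\delta\varepsilon N}$ there are $e^{N(\Sigma(z)-C\delta)}$ good points at mutual distances at least $\delta\sqrt N$.

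*Conclusion.* Fix $\varepsilon_1\ll\delta$. Let $\mathcal E_0$ be the event that $\mathbb S$ contains this many points, so separated, at which $|\bar F|\le\varepsilon_1\sqrt N$ and (17) holds. Letting $\varepsilon\to0$ shows that $\bar{\mathbb P}(\mathcal E_0)\ge e^{-o(N)}$. By Gaussian isoperimetry, the Cameron–Martin $\varepsilon_1\sqrt N$-neighbourhood of $\mathcal E_0$ has $\bar{\mathbb P}$-probability at least $1-e^{-\varepsilon_1^2N/4}$.

Apply Lemma 5 to this neighbourhood, and then use the coupling of the two models. W.h.p. system (1) has $e^{N(\Sigma(z)-C\delta)}$ points in a ball of radius $C\sqrt N$, at mutual distances at least $\delta\sqrt N$, where $|F|\le C\varepsilon_1\sqrt N$ and the resolvent bound in (17) holds with a larger constant.

By (4) and the contraction principle, each such point is within $C\varepsilon_1\sqrt N$ of an equilibrium. These equilibria are distinct. Their Jacobians differ from those at the original points by $O(\varepsilon_1)$, so their margins exceed $\gamma$. Letting $\delta\to0$ and $z\downarrow1+\tau+\gamma$ proves Theorem 1. Part 2 of Theorem 2 follows from it. ∎

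## Supporting Information

Throughout, $T=\tau/m^2$, $p_1=1-m$ and $n=-m(1-q)\eta>0$. Then $z=m+Tm(1-n)$, and $z\ge1+\tau$ gives
$$p_1/m\le T(p_1-n),\qquad n\le p_1(1-m/\tau)\le p_1^2.\tag{20}$$

### An elementary bound

For $\rho>0$ put $v^2=(1-e^{-\rho})/\rho$ and $g(\rho)=2(e^\rho-1-\rho)/\rho^2$. Then
$$e^{-\rho}\le v^4,\qquad1/g(\rho)\le\tfrac{16}5v^4.\tag{21}$$
The first inequality is Jensen's. It gives $v^{-2}-v^2\le\rho$, hence $v^{-4}\le2+\rho^2$. Next,
$$g\ge1+\frac\rho3+\frac{\rho^2}{12}+\frac{\rho^3}{60}+\frac{\rho^4}{360}+\frac{\rho^5}{2520}.$$
The inequality of arithmetic and geometric means gives
$$\frac38+\frac{\rho^4}{360}\ge0.064\rho^2,\qquad\frac\rho4+\frac{\rho^3}{60}\ge0.129\rho^2,\qquad3\cdot\frac\rho{36}+\frac{\rho^5}{2520}\ge0.038\rho^2.$$
So $g\ge\frac5{16}(2+\rho^2)$, which proves the second inequality.

### Construction of the centre (Lemma 4)

Put
$$\chi=\begin{pmatrix}R&1/m\\1/m&0\end{pmatrix},\qquad S=\chi\begin{pmatrix}m^2K_0&q\tau\eta\\q\tau\eta&q\end{pmatrix}\chi .$$
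Since $m^2K_0=q(K_0+\tau\eta^2)$, the matrix $S$ is positive definite. Also $S_{22}=K_0$. In (6) take $r=S_{11}+R$ and $\eta_0=\eta-S_{12}$. Then $S=\chi\xi'(S)\chi$. The map $\mathcal S=\xi''(S)$ acts by
$$\mathcal S\begin{pmatrix}Q&P\\P&K\end{pmatrix}=\begin{pmatrix}m^2K_0Q+2q\tau\eta P+qK&q\tau(\eta Q+P)\\q\tau(\eta Q+P)&qQ\end{pmatrix}.$$
Consequently
$$B:=\chi^{-1}+\mathcal S[\chi]=\begin{pmatrix}f_0+\eta s_0&m+s_0\\m+s_0&-\kappa\end{pmatrix},\qquad\operatorname{tr}\chi\mathcal S[\chi]=\beta_0.$$

*Contraction.* We claim that the positive map $E\mapsto\chi\mathcal S[E]\chi$ has spectral radius less than one. It suffices to show that $\chi^{-1}E\chi^{-1}-\mathcal S[E]$ is positive definite for $E=\operatorname{diag}(1,n/(1-q)^2)$.

Put $d=m^2-q$. The lower right entry of this matrix is $d+n>0$. Its determinant is $n/(1-q)^2$ times
$$d^2-qn(1-\tau)-\frac{nq^2\tau^2}{m^2}-\frac{\tau qn^2}d .$$
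By (20), $q\le m^4$ and $\tau>m$, the first three terms sum to at least
$$m^4p_1^2\big[(1+m)^2-(1-m)-m^2\big]=3m^5p_1^2.$$
Inequality (21) at $\rho=R$ gives $q/d\le\frac{32}5m^6/(1-q)$. So the last term has modulus at most $\frac{32}5m^6p_1^3\le\frac85m^5p_1^2$. This proves the claim.

*Iteration.* To avoid singular covariances, add to $\hat Y$ an independent linear Gaussian field that changes $\xi(M)$ to $\xi(M)+\delta\operatorname{tr}M$. By the implicit function theorem, for small $\delta$ there is a nearby fixed point with the same contraction property. All errors caused by this field vanish as $\delta\to0$, so we keep the notation $\xi$ and $S$.

Let $S_0=0$ and $S_{j+1}=\chi\xi'(S_j)\chi$. By (P2), the sequence increases, and
$$0\le S-S_{j+1}\le\chi\,\xi''(S)[S-S_j]\,\chi.$$
Thus $S_j\to S$. Put $\Delta_j=\xi'(S_j)-\xi'(S_{j-1})$, omitting terms with index $-1$ here and below. Each $\Delta_j$ is positive definite by induction, since $\Delta_0$ and $\xi''(0)[I]$ are.

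Starting from $\sigma_0=0$, define
$$\gamma_{j+1}=\Pi_j\big(\nabla\hat Y(\sigma_j)-\nabla\hat Y(\sigma_{j-1})\big),\qquad\sigma_{j+1}=\sigma_j+\gamma_{j+1}\chi,$$
where $\Pi_j$ projects orthogonally to the columns of $\gamma_1,\dots,\gamma_j$. With $M=\sigma^T\sigma'/N$,
$$\mathbb E\,(\nabla\hat Y(\sigma)\cdot u)(\nabla\hat Y(\sigma')\cdot u')=\xi'(M)\cdot u^Tu'+N^{-1}\xi''(M)[u^T\sigma',\sigma^Tu'].\tag{22}$$
We have $\sigma_j^T\sigma_i=\sigma_i^T\sigma_i$ for $j\ge i$. So, given the past, the linear functionals defining $\gamma_{j+1}$ are uncorrelated with all earlier ones. In the range of $\Pi_j$, the rows of $\gamma_{j+1}$ are therefore independent Gaussians with covariance $\Delta_j+o(1)$. By induction, $\sigma_j^T\sigma_j/N\to S_j$.

After $l$ steps, the conditional mean of a linear functional of the field is, to leading order, its covariance with
$$\sum_{j<l}\big(\nabla\hat Y(\sigma_j)-\nabla\hat Y(\sigma_{j-1})\big)\cdot\gamma_{j+1}\Delta_j^{-1},$$
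computed with the points and directions held fixed. Since $\sigma_l^T\gamma_{j+1}\Delta_j^{-1}/N\to\chi$, the sum given by (22) telescopes. The conditional mean of $\nabla\hat Y(\sigma_l)$ is
$$\sigma_l\chi^{-1}+\sigma_{l-1}\xi''(S_{l-1})[\chi]+o(\sqrt N).$$
Its total conditional variance is $N\operatorname{tr}\Delta_l+o(N)$.

The same telescoping applies to a scalar process whose covariance with $\hat Y$ is $N\tilde\xi$. Its value at $\sigma_l$ is $N\chi\cdot\tilde\xi'(S_{l-1})+o(N)$. Apply this to $\hat Y$, and to $e^{-r/2}\sqrt\tau\hat U$, for which $\tilde\xi(M)=\tau e^{M_{11}-r}(\eta_0+M_{12})$. For small $\delta$ and large $l$, the point $\sigma_l=(x,k)$ then satisfies, with arbitrarily small normalised errors,
$$\nabla\hat Y=\sigma_lB,\qquad\hat Y/N=f_0+\eta s_0,\qquad\sqrt q\,s(x)=s_0.$$

Now differentiate the identity
$$Y(x,k,\eta)=e^{-|x|^2/2N}\big(k\cdot\hat f+(\eta-k\cdot x/N)\sqrt\tau\hat U\big).$$
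At this point it gives $\nabla\mathcal T=\nabla\hat Y-\sigma_lB$, with errors of the same kind. This proves the bounds on (12). It also gives $\nabla^2\mathcal T=\nabla^2\hat Y-B\otimes I$, up to terms of bounded rank or small norm.

*The Hessian.* The block of $\nabla^2\hat Y(\sigma_l)$ orthogonal to all directions used is unaffected by the conditioning. By Wick's formula it converges in moments to a $2\times2$ matrix-valued semicircular element with covariance map $\mathcal S$, up to the small errors above [18]. Represent this element on Fock space as $\ell+\ell^*$, where $\ell$ is a matrix of creation operators and $\ell^*E\ell=\mathcal S[E]$. For $0\le\theta\le1$ put
$$H_\theta=\chi^{-1}+\theta^2\mathcal S[\chi]-\theta(\ell+\ell^*)=(1-\theta\ell^*\chi)\,\chi^{-1}(1-\theta\chi\ell).$$
By the contraction property, $\|(\chi\ell)^j\|$ decays exponentially. So $H_\theta$ is invertible, and the vacuum expectation of its inverse is $\chi$. Let $\operatorname{Tr}$ be the matrix trace of the vacuum expectation. Substituting $\theta(\ell+\ell^*)=\chi^{-1}+\theta^2\mathcal S[\chi]-H_\theta$ gives
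$$\frac d{d\theta}\operatorname{Tr}\ln|H_\theta|=\operatorname{Tr}H_\theta^{-1}\big(2\theta\mathcal S[\chi]-\ell-\ell^*\big)=\theta\beta_0 .$$
Since $\operatorname{Tr}\ln|H_0|=2\ln m$, the spectral measure $\nu$ of $-H_1$ has the required properties. ∎

### The two-point inequality (Lemma 7)

Put
$$L(p)=-p-\ln(1-p),\qquad x=p(2-p),\qquad\theta=p/p_1,\qquad n_2=\frac{n^2}{1-q}.$$
With $P_s=(P_++P_-)/2$ and $P_d=(P_+-P_-)/2$, the covariances (14) give
$$\frac{\operatorname{Var}\Lambda_{12}}{2N}=\sum_\pm\frac{m^2(1\pm\alpha)P_\pm^2}{2(1\pm t)}+\tau(P_s^2+aP_d^2)+\frac{2\tau\eta(1-q)(P_s+\alpha P_d)}{1+\alpha}+\frac{\tau\eta^2(1-q)(1+\beta)}{(1+\alpha)^2}.$$
We have $(1-t)/(1-\alpha)=1-x$ and $(1+t)/(1+\alpha)=1+bx$. So (19) becomes
$$\Xi=-L(p)+\Xi_++\frac T2\Big[(1-b)(p^2-2np)+qb(1+b)p^2+\frac{2(\alpha^2+\beta)}{(1+\alpha)^2}n_2\Big],\tag{23}$$
$$\Xi_+=\frac{b(1+b)p^2}{2(1+bx)}-bp+\frac12\ln(1+bx).$$
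Let $\rho=R(1-t)$, and let $v$ be as in (21). Then $a=e^{-\rho}$, $1-p=m/v$ and $m\le v\le1$. In particular $0\le\theta\le1$.

*Step 1.* We have $\Phi(z)\le z-1-\tau/2$, since $\Phi'\le1$. So $\Sigma(z)>0$ implies
$$L(p_1)\ge\tfrac T2(p_1^2-2np_1+n_2).$$
By (20), $L'(p_1)\le T(p_1-n)$. The function $L(p)/p$ is convex, so it lies above its tangent at $p_1$. This gives
$$L(p)\ge\theta(2-\theta)L(p_1)-\theta(1-\theta)p_1L'(p_1)\ge\tfrac T2\big(p^2-2np+\theta(2-\theta)n_2\big).\tag{24}$$

*Step 2.* We have
$$-\ln(1+bx)-b\ln(1-x)=\int_0^x\frac{b(1+b)y\,dy}{(1-y)(1+by)}\ge\frac{b(1+b)}{1+bx}L(x).$$
Since $L(x)=p^2+2L(p)$, it follows that
$$\Xi_+-bL(p)\le-\frac{b(1+b)}{1+x}L(p).\tag{25}$$
In (23), split $L(p)$ as $(1-b)L(p)+bL(p)$ and apply (24) and (25). Using $b(1+b)=2(1-\alpha)/(1+\alpha)^2$, we get
$$\frac{2\Xi}{b(1+b)}\le-\frac{2L(p)}{1+x}+Tqp^2+Tn_2\,\frac{\alpha(1+\alpha)(1-\theta)^2-(\alpha-\beta)}{1-\alpha}.\tag{26}$$

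*Step 3.* From $2L(p)\ge p^2(1+\frac23p+\frac12p^2)$ we obtain
$$\frac{2L(p)}{1+x}\ge p^2\max\big\{\tfrac45,(1-p)^2\big\}.$$
Also $Tq\le m^2=(1-p)^2v^2$. So the first two terms on the right of (26) sum to at most $-\frac45(1-v^2)p^2$.

*Step 4.* Let
$$k(\rho)=\frac{(1/v-1)^2}{1-e^{-\rho}}=\frac{v^{-2}-1}\rho\cdot\frac{1-v}{v^2(1+v)} .$$
The function $v^{-2}=\rho/(1-e^{-\rho})$ is increasing and convex, so both factors increase with $\rho$. Hence
$$\frac{(1-\theta)^2}{1-\alpha}=\frac{k(\rho)}{k(R)}\le1.$$
By (20), $Tn_2\le p_1^2k(R)$. Since $\beta\le\alpha\le a\le v^4$, the last term of (26) is at most
$$Tn_2\frac{k(\rho)}{k(R)}\,\frac{\beta-\alpha^3}{1-\alpha}\le p_1^2k(\rho)(1+\alpha)\beta\le p_1^2\beta\,\frac{1-v}{v^2(1+v)}.\tag{27}$$

The function $g(\rho)=\int_0^12(1-y)e^{\rho y}dy$ is log-convex, with $g(0)=1$. By (21),
$$\beta=\frac{t^2g(Rt)}{g(R)}\le\frac{t^2}{g(\rho)}\le\frac{16}5t^2v^4.$$
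Next, $x=1-m^2/v^2$ is concave in $t$, so $x\ge t(1-m^2)$. Therefore
$$p=\frac x{1+m/v}\ge tp_1\frac{1+m}{1+m/v}\ge tp_1\frac{1+v}2 .$$
So (27) is at most
$$\frac45(1-v^2)p^2\cdot\frac{16v^2}{(1+v)^4}\le\frac45(1-v^2)p^2.$$
Together with Step 3, this gives $\Xi\le0$. ∎
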